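# The Exact Range of Inertia for DC Programs with a Given Convexity Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial DC algorithm of de Oliveira and Tcheou for minimizing a difference $f_1-f_2$ of possibly nonsmooth convex functions. Let $m(t)$ be the modulus of strong convexity of $tf_1+(1-t)f_2$. For exact subproblem solutions and a compact initial level set, we prove that all cluster points are critical whenever the inertial parameter satisfies $0<\gamma\le\int_0^1m(t)\,dt$. The known bound $(m(0)+m(1))/2$ is the trapezoidal underestimate of this integral, and the integral can be positive when neither component is strongly convex. We also obtain thresholds for both relative error criteria of the algorithm. These thresholds are optimal for every profile $m$ and every error tolerance: above them, the algorithm can cycle through noncritical points of a coercive problem in the plane. Strictly below them, we give an $\mathcal O(1/N)$ bound on the mean squared step whose constant is asymptotically optimal. In that range the whole sequence converges if the components are definable and the level set is compact.

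**Keywords** DC programming · Inertial methods · Inexact methods · Strong convexity

**Mathematics Subject Classification (2020)** 49J52 · 65K05 · 90C26

## 1 Introduction

This paper concerns the difference-of-convex (DC) program

$$
\min_{x\in\mathbb R^n} f(x),\qquad f(x):=f_1(x)-f_2(x),\tag{1}
$$

where $f_1,f_2:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are convex. As in [7], $f_1$ is proper and closed, and $\operatorname{Dom}f_1\subset\Omega\subset\operatorname{Dom}f_2$ for some open convex set $\Omega$. We set $f=+\infty$ outside $\operatorname{Dom}f_1$. A point $\bar x$ is *critical* if $\partial f_1(\bar x)\cap\partial f_2(\bar x)\neq\emptyset$.

The DC algorithm (DCA) [16] looks for critical points by repeatedly linearizing $f_2$. De Oliveira and Tcheou [7] added to it the heavy-ball term of Polyak [14], which gives the iteration

$$
g^k\in\partial f_2(x^k),\qquad x^{k+1}\in\arg\min_x\ f_1(x)-\langle g^k+\gamma(x^k-x^{k-1}),x\rangle .\tag{2}
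$$

They allow the subproblem to be solved with a relative error governed by $\lambda\in[0,1)$. Write $\sigma_i\geq0$ for a strong convexity parameter of $f_i$. Their main result [7, Theorem 1] states that cluster points are critical if $\sigma_2>0$, the initial level set is bounded, and $\gamma<(1-\lambda)\sigma_2/2$.

Cuong, Lim, Thieu and Yen [6] kept this range of $\gamma$ and required only that $f$ be bounded below. The widest range we know for general nonsmooth components is due to You and Niu [17]. It is

$$
\gamma<\frac{\sigma_1+\sigma_2}{2}\quad\text{(exact case)},\qquad 
\gamma<\sup_{0<t\le1}\frac{\sigma_1(1-t)+\sigma_2-\lambda\sigma_2/t}{2}\quad\text{(inexact case)}.\tag{3}
$$

They also prove convergence of the whole sequence under a Kurdyka–Łojasiewicz assumption. These results, like the worst-case analyses of DCA in [1, 15], measure the curvature of each component separately. Another line of work modifies DCA to reach directionally stationary points [10, 13]. Here we keep the iteration of [7] and study criticality.

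Separate measurements of curvature lose information. Indeed, for $C^2$ components Taylor's formula gives

$$
f(x)-f(x+d)+\langle\nabla f_1(x+d)-\nabla f_2(x),d\rangle=\int_0^1\big\langle\big[t\nabla^2f_1+(1-t)\nabla^2f_2\big](x+td)\,d,d\big\rangle\,dt .
$$

The left-hand side is a sum of two Bregman distances; see [8] for the Bregman view of DCA. On the right, both Hessians are evaluated at the same point and in the same direction. One component can therefore supply curvature where the other has none. This leads us to the modulus $m(t)$ of strong convexity of $tf_1+(1-t)f_2$.

For problems with a compact initial level set, we show that cluster points of (2) are critical whenever

$$
0<\gamma\le\int_0^1m(t)\,dt .\tag{4}
$$

With the best moduli, this integral exceeds $(\sigma_1+\sigma_2)/2$ exactly when the modulus of $f_1+f_2$ exceeds $\sigma_1+\sigma_2$. The ratio of the two bounds can be arbitrarily large. Theorem 1 proves (4) and its counterparts for the two error criteria of [7], and it allows the inertial parameter to vary within the range.

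Theorem 4 gives the converse for every $m$ and every error tolerance. Optimality is meant over the class of problems with a given profile, so an individual problem may tolerate more inertia.

Section 2 defines convexity profiles and gives two examples. Section 3 states the algorithm and the thresholds. Section 4 contains the convergence analysis and the rates, Section 5 proves optimality, and Section 6 concludes.

## 2 Notation, Convexity Profiles and Examples

We use the Euclidean norm and write $i_X$ for the indicator function of a set $X$. For $\epsilon\ge0$, the inclusion $u\in\partial_\epsilon f_1(x)$ means that $x\in\operatorname{Dom}f_1$ and

$$
f_1(z)\ge f_1(x)+\langle u,z-x\rangle-\epsilon\quad\text{for all }z .
$$

A function $h$ is *$\mu$-convex* if $h-\frac\mu2\|\cdot\|^2$ is convex. A *profile* is a continuous concave function $m:[0,1]\to[0,\infty)$.

**Assumption A1.** *For a given profile $m$ and every $t\in[0,1]$, the function $tf_1+(1-t)f_2$ is $m(t)$-convex on $\operatorname{Dom}f_1$.*

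Requiring $m$ to be concave and continuous loses nothing. If $\operatorname{Dom}f_1$ is not a singleton, the best modulus is

$$
m^*(t)=\inf_{\substack{x,y\in\operatorname{Dom}f_1\\ x\ne y}}\big\{t\,c_1(x,y)+(1-t)\,c_2(x,y)\big\},\qquad c_i(x,y):=4\,\frac{f_i(x)+f_i(y)-2f_i(\frac{x+y}2)}{\|x-y\|^2}.
$$

This finite infimum of affine functions is concave and upper semicontinuous on $[0,1]$, hence continuous. We call $m^*$ the *exact profile*.

**Example 1** (Curvature at different points.) Let $X=[-R,R]^n$ and

$$
f_1(x)=\sum_je^{x_j}+\langle c,x\rangle+i_X(x),\qquad f_2(x)=\sum_je^{-x_j}.
$$

The best moduli on $X$ are $\sigma_1=\sigma_2=e^{-R}$, so (3) allows at most $\gamma<e^{-R}$. Since $te^{z}+(1-t)e^{-z}\ge2\sqrt{t(1-t)}$, Assumption A1 holds with $m(t)=2\sqrt{t(1-t)}$. Thus (4) allows $\gamma\le\pi/4$ for every $R$.

**Example 2** (Curvature in different directions.) Let $Q$ be symmetric, indefinite and nonsingular, with spectral splitting $Q=Q_+-Q_-$. Let $X$ be a compact convex set with nonempty interior, and take

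$$
f_1(x)=\tfrac12\langle Q_+x,x\rangle+i_X(x),\qquad f_2(x)=\tfrac12\langle Q_-x,x\rangle .
$$

Here $\sigma_1=\sigma_2=0$, so (3) allows no inertia. Let $a$ and $b$ be the smallest positive eigenvalues of $Q_+$ and $Q_-$. Then A1 holds with $m(t)=\min\{ta,(1-t)b\}$, and (4) reads $0<\gamma\le ab/(2(a+b))$.

One can also add $\frac\rho2\|\cdot\|^2$ to both components, as suggested in [7]. This changes the iteration and raises both $\int_0^1m$ and $(\sigma_1+\sigma_2)/2$ by $\rho$, so their difference persists.

## 3 The Algorithmic Pattern and Its Thresholds

The following is the pattern of [7], with a free error tolerance $\kappa$ and a variable inertial parameter. Throughout, $d^k:=x^k-x^{k-1}$.

> **Algorithm 1** (Inertial DC algorithmic pattern)
>
> Take $x^0\in\operatorname{Dom}f_1$, $\gamma\ge0$ and $\kappa\ge0$, and set $x^{-1}=x^0$. Select one of the criteria (C1), (C2). For $k=0,1,2,\dots$:
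>
> 1. Choose $\gamma_k\in[0,\gamma]$ and $g^k\in\partial f_2(x^k)$, and set $y^k=g^k+\gamma_kd^k$.
> 2. Find $x^{k+1}$ satisfying the selected criterion:
>
> $$y^k\in\partial_\epsilon f_1(x^{k+1})\quad\text{with}\quad\epsilon=\kappa\|d^{k+1}\|^2,\tag{C1}$$
>
> $$\operatorname{dist}\big(y^k,\partial f_1(x^{k+1})\big)\le\kappa\|d^{k+1}\|.\tag{C2}$$

For $\kappa=\lambda\sigma_2/2$ these are conditions (8) and (9) of [7]. For $\kappa=0$ both say that $x^{k+1}$ minimizes $f_1-\langle y^k,\cdot\rangle$.

A sequence produced by the algorithm is called a *run*. We omit the stopping test: if $d^{k+1}=0$ and $\gamma_kd^k=0$, then $x^k$ is critical and the run can be continued as a constant sequence.

The thresholds of the two criteria are

$$
\Gamma_1:=\sup_{0\le s<1}\left\{\int_0^sm(t)\,dt+\frac{1-s}2\,m(s)-\frac{\kappa}{1-s}\right\},\qquad \Gamma_2:=\int_0^1m(t)\,dt-\kappa .\tag{5}
$$

We write $\Gamma$ for the threshold of the selected criterion. Since $m$ is concave and nonnegative, $\frac{1-s}2m(s)\le\int_s^1m$. Hence $\Gamma_1\le\Gamma_2$, and both equal $\int_0^1m$ when $\kappa=0$.

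Step 2 can always be carried out if $\Gamma>0$ and $\inf f>-\infty$. In that case $m(1/2)>0$, so $f_1=\frac12(f_1+f_2)+\frac12f$ grows at least quadratically and the exact subproblem has a solution.

### 3.1 Affine Profiles

If $f_i$ is $\sigma_i$-convex, then A1 holds with $m(t)=t\sigma_1+(1-t)\sigma_2$, and

$$
\Gamma_1=\sup_{0\le s<1}\Big\{\frac{s\sigma_1+\sigma_2}{2}-\frac\kappa{1-s}\Big\},\qquad\Gamma_2=\frac{\sigma_1+\sigma_2}2-\kappa .
$$

For $\kappa=\lambda\sigma_2/2$, the first formula gives the bounds (3). If moreover $\sigma_1=0$, both formulas give the bound $(1-\lambda)\sigma_2/2$ of [7].

### 3.2 A Strongly Convex Sum

Suppose in addition that $f_1+f_2$ is $\sigma$-convex, with $\sigma\ge\sigma_1+\sigma_2$. Interpolating between $t=0,\frac12,1$ shows that A1 holds with

$$
m(t)=t\sigma_1+(1-t)\sigma_2+(\sigma-\sigma_1-\sigma_2)\min\{t,1-t\},\qquad \int_0^1m=\frac{\sigma+\sigma_1+\sigma_2}4 .
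$$

In particular, strong convexity of the sum alone gives $\Gamma_1\ge\sigma/4-2\kappa$ (take $s=\frac12$) and $\Gamma_2\ge\sigma/4-\kappa$.

Conversely, if the best moduli satisfy $\sigma=\sigma_1+\sigma_2$, then the concave function $m^*$ meets its chord at $t=\frac12$ and is therefore affine.

## 4 Convergence Analysis

We begin with a nonsmooth and inexact counterpart of the identity in the introduction.

**Lemma 1** *Assume A1. Let $x,y\in\operatorname{Dom}f_1$, $d=y-x$, $g\in\partial f_2(x)$ and $u\in\partial_\epsilon f_1(y)$. Then, for every $s\in[0,1)$,*

$$
f(x)-f(y)+\langle u-g,d\rangle\ \ge\ \Big[\int_0^sm(t)\,dt+\frac{1-s}2m(s)\Big]\|d\|^2-\frac{\epsilon}{1-s}.
$$

*Proof* By continuity in $s$ we may assume $s>0$. Let $\phi_i(t)=f_i(x+td)$, let $\phi_i'$ be its right derivative on $(0,1)$, and set

$$
W(t):=t\phi_1'(t)+(1-t)\phi_2'(t)-\phi_1(t)+\phi_2(t).
$$

Take $0<t<t'<1$ and $h=t'-t$. Convexity gives $\phi_1(t')-\phi_1(t)\le h\phi_1'(t')$ and $\phi_2(t')-\phi_2(t)\ge h\phi_2'(t)$. Therefore

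$$
W(t')-W(t)\ge t\,[\phi_1'(t')-\phi_1'(t)]+(1-t')\,[\phi_2'(t')-\phi_2'(t)]\ge(1-h)\,m(\tau)\,h\,\|d\|^2 .
$$

The last step applies A1 at $\tau:=t/(1-h)\in[t,t']$. Summing over partitions whose mesh tends to zero, we get

$$
W(s)-W(t)\ge\|d\|^2\int_t^sm\qquad(0<t<s).
$$

Convexity also gives $t\phi_1'(t)-\phi_1(t)\ge-\phi_1(0)$, $\phi_2'(t)\ge\langle g,d\rangle$ and $\phi_2(t)\ge\phi_2(0)+t\langle g,d\rangle$. Hence $W(t)\ge\langle g,d\rangle-f(x)$. Letting $t\downarrow0$ yields

$$
W(s)\ge\langle g,d\rangle-f(x)+\|d\|^2\int_0^sm .\tag{6}
$$

Next, $\phi:=s\phi_1+(1-s)\phi_2$ is $m(s)\|d\|^2$-convex, so

$$
\phi'(s)\le\frac{\phi(1)-\phi(s)}{1-s}-\frac{1-s}2m(s)\|d\|^2 .
$$

Substituting this in the definition of $W(s)$ gives

$$
W(s)\le\frac{\phi_1(1)-\phi_1(s)}{1-s}-f(y)-\frac{1-s}2m(s)\|d\|^2 .\tag{7}
$$

Finally, $u\in\partial_\epsilon f_1(y)$ implies $\phi_1(1)-\phi_1(s)\le(1-s)\langle u,d\rangle+\epsilon$. Together with (6) and (7), this proves the lemma. □

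Under (C1) put $u^k=y^k$. Under (C2) let $u^k$ be the projection of $y^k$ onto $\partial f_1(x^{k+1})$. In both cases

$$
u^k\in\partial_{\kappa\|d^{k+1}\|^2}f_1(x^{k+1}),\qquad\|u^k-g^k\|\le\gamma\|d^k\|+\kappa\|d^{k+1}\| .\tag{8}
$$

We use the customary heavy-ball energy [7, 12],

$$
E_k:=f(x^k)+\frac\gamma2\|d^k\|^2 .
$$

**Lemma 2** *Under A1, every run of Algorithm 1 satisfies*

$$
E_k-E_{k+1}\ge(\Gamma-\gamma)\|d^{k+1}\|^2+\frac\gamma4\|d^{k+1}-d^k\|^2\qquad(k\ge0).
$$

*Proof* Apply Lemma 1 to $x^k$, $x^{k+1}$, $g^k$ and $u^k$. Under (C1), take $\epsilon=\kappa\|d^{k+1}\|^2$ and the supremum over $s$. Under (C2), take $\epsilon=0$, let $s\uparrow1$, and use $\langle u^k-y^k,d^{k+1}\rangle\le\kappa\|d^{k+1}\|^2$. In both cases

$$
f(x^k)-f(x^{k+1})\ge\Gamma\|d^{k+1}\|^2-\gamma_k\langle d^k,d^{k+1}\rangle .
$$

Equivalently,

$$
E_k-E_{k+1}\ge(\Gamma-\gamma)\|d^{k+1}\|^2+\frac{\gamma-\gamma_k}2\big(\|d^k\|^2+\|d^{k+1}\|^2\big)+\frac{\gamma_k}2\|d^{k+1}-d^k\|^2 .
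$$

It remains to use $\|d^k\|^2+\|d^{k+1}\|^2\ge\frac12\|d^{k+1}-d^k\|^2$. □

Let $L:=\{x:f(x)\le f(x^0)\}$ be the initial level set.

**Theorem 1** *Assume A1 and $\Gamma>0$. Consider a run of Algorithm 1, and suppose that either*

- *(a) $0\le\gamma\le\Gamma$ and $L$ is compact, or*
- *(b) $0\le\gamma<\Gamma$ and $f$ is bounded below.*

*Then $\{x^k\}\subset L$, $d^k\to0$, and every cluster point lying in $\Omega$ is critical for (1). In case (a), cluster points exist and all of them are critical.*

*Proof* In both cases $f$ is bounded below, since it is lower semicontinuous on $\Omega\supset L$. By Lemma 2, $\{E_k\}$ is nonincreasing and $\inf f\le f(x^k)\le E_k\le E_0=f(x^0)$. Thus $x^k\in L$. With $\Delta:=f(x^0)-\inf f$, summation gives

$$
(\Gamma-\gamma)\sum_{k\ge1}\|d^k\|^2+\frac\gamma4\sum_{k\ge1}\|d^k-d^{k-1}\|^2\le\Delta ,\tag{9}
$$

where a sum with coefficient zero is omitted. If $\gamma<\Gamma$, it follows that $d^k\to0$.

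If $\gamma=\Gamma>0$, we are in case (a), and (9) gives $d^{k+1}-d^k\to0$. For each fixed integer $p\ge1$ we then have

$$
x^{k+p}-x^k-p\,d^k=\sum_{j=1}^p(d^{k+j}-d^k)\to0 .
$$

Hence $\limsup_k\|d^k\|\le\operatorname{diam}(L)/p$ for every $p$, and again $d^k\to0$.

Let $x^k\to\bar x\in\Omega$ along a subsequence. On $\Omega$, the map $\partial f_2$ is locally bounded and has closed graph. Along a further subsequence we thus have $g^k\to\bar g\in\partial f_2(\bar x)$. Along it, $x^{k+1}\to\bar x$ and, by (8), $u^k\to\bar g$. Moreover, for every $z$,

$$
f_1(z)\ge f_1(x^{k+1})+\langle u^k,z-x^{k+1}\rangle-\kappa\|d^{k+1}\|^2 .
$$

Since $f_1$ is closed, passing to the limit gives $\bar g\in\partial f_1(\bar x)$. In case (a), the run stays in the compact set $L\subset\Omega$, which proves the last assertion. □

*Remark 1* The theorem in [7] is stated for bounded $L$, and its proof uses that cluster points lie in $\Omega$. A bounded $L$ is compact if $\operatorname{Dom}f_1$ is closed or $\Omega=\mathbb R^n$. Some condition of this kind is needed: on $\Omega=(0,\infty)$, the pair $f_2(x)=x^2+1/x$, $f_1(x)=f_2(x)+x$ has bounded level sets and no critical point.

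### 4.1 Rate of Convergence

By (8), short steps certify approximate criticality, so we estimate the step lengths.

**Theorem 2** *Under the hypotheses of Theorem 1, let $\Delta=f(x^0)-\inf f$ and $N\ge1$.*

*(i) If $\gamma<\Gamma$, then*

$$
\frac1N\sum_{k=1}^N\|d^k\|^2\le\frac{\Delta}{(\Gamma-\gamma)N}.
$$

*(ii) If $0<\gamma\le\Gamma$ and $L$ is compact with diameter $D$, then*

$$
\frac1N\sum_{k=1}^N\|d^k\|^2\le2D\sqrt{\frac{\Delta}{\gamma N}} .
$$

*Proof* Item (i) follows from (9). For (ii), we sum by parts using $d^0=0$, and then apply the Cauchy–Schwarz inequality and (9):

$$
\sum_{k=1}^N\|d^k\|^2=\sum_{k=1}^N\langle d^k-d^{k-1},x^N-x^{k-1}\rangle\le D\sqrt N\,\sqrt{4\Delta/\gamma}.\qquad\square
$$

For the classical DCA ($\gamma=\kappa=0$), item (i) replaces the leading constant $2/(\sigma_1+\sigma_2)$ of the known bounds for nonsmooth components [1, Section 3.2] by $1/\int_0^1m$.

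### 4.2 Convergence of the Whole Sequence

Here *definable* refers to a fixed o-minimal structure on the real field, for example that of the semialgebraic sets. We use two known results.

* **Brøndsted–Rockafellar theorem** [5]. If $u\in\partial_\epsilon f_1(x)$, there are $\hat x$ and $\hat u\in\partial f_1(\hat x)$ with $\|\hat x-x\|\le\sqrt\epsilon$ and $\|\hat u-u\|\le\sqrt\epsilon$.

* **Kurdyka–Łojasiewicz inequality** [4]. Let $\Phi$ be proper, lower semicontinuous and definable, let $B$ be bounded, and let $\zeta\in\mathbb R$. There are $\eta>0$ and a continuous concave function $\chi:[0,\eta)\to[0,\infty)$, of class $C^1$ with $\chi'>0$ on $(0,\eta)$, such that
$$\chi'(\Phi(w)-\zeta)\,\|w^*\|\ge1$$
whenever $w\in B$, $0<\Phi(w)-\zeta<\eta$, and $w^*$ is a Fréchet subgradient of $\Phi$ at $w$.

The next proof follows the scheme of [2], with a primal–dual merit function of the kind used in [3, 11].

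**Theorem 3** *Assume A1 and $0\le\gamma<\Gamma$. Let $L$ be compact and let $f_1,f_2$ be definable. Then every run of Algorithm 1 satisfies $\sum_k\|d^k\|<\infty$ and converges to a critical point.*

*Proof* Let $\zeta=\lim E_k$. If $E_k=\zeta$ for some $k$, then all later steps vanish by Lemma 2. So assume $E_k>\zeta$ for all $k$.

For $k\geq1$ put $r_k=\|d^k\|+\|d^{k-1}\|$, which tends to zero. By (8) and the Brøndsted–Rockafellar theorem, there are $\hat u^k\in\partial f_1(\hat x^k)$ such that $\hat x^k-x^k$, $\hat x^k-x^{k-1}$ and $\hat u^k-g^{k-1}$ are all $\mathcal O(r_k)$. Set

$$
T_k:=f_1(\hat x^k)-\langle g^{k-1},\hat x^k\rangle+f_2^*(g^{k-1}).
$$

The Fenchel inequality at $x^k$ and (8) give the first estimate below. The Fenchel equality at $x^{k-1}$ and $\hat u^k\in\partial f_1(\hat x^k)$ give the second. For a constant $C>0$ independent of $k$,

$$
\begin{aligned}
T_k&\ge f(x^k)+\langle u^{k-1}-g^{k-1},\hat x^k-x^k\rangle-\kappa\|d^k\|^2\ \ge\ E_k-Cr_k^2,\\
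T_k&\le f(x^{k-1})+\langle\hat u^k-g^{k-1},\hat x^k-x^{k-1}\rangle\ \le\ E_{k-1}+Cr_k^2 .
\end{aligned}
$$

The function $\Phi(x,y,z):=f_1(x)-\langle y,x\rangle+f_2^*(y)+z^2$ is proper, lower semicontinuous and definable. The points $w^k:=(\hat x^k,g^{k-1},\sqrt C\,r_k)$ form a bounded sequence with $\Phi(w^k)\ge E_k$ and $\Phi(w^k)\to\zeta$. The vector

$$
\big(\hat u^k-g^{k-1},\ x^{k-1}-\hat x^k,\ 2\sqrt C\,r_k\big)
$$

is a Fréchet subgradient of $\Phi$ at $w^k$, and its norm is at most $C'r_k$ for some constant $C'$. As $\chi'$ is nonincreasing, the Kurdyka–Łojasiewicz inequality yields $C'r_k\,\chi'(E_k-\zeta)\ge1$ for large $k$.

Put $\chi_k=\chi(E_k-\zeta)$ and $C''=C'/(\Gamma-\gamma)$. Concavity of $\chi$ and Lemma 2 give $\|d^{k+1}\|^2\le C''r_k(\chi_k-\chi_{k+1})$. Hence, for large $k$,

$$
\|d^{k+1}\|\le\tfrac14\big(\|d^k\|+\|d^{k-1}\|\big)+C''(\chi_k-\chi_{k+1}).
$$

Summation shows that $\sum_k\|d^k\|<\infty$. The limit of $\{x^k\}$ is critical by Theorem 1. □

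## 5 Optimality of the Thresholds

We first construct functions on an interval for which Lemma 1 is almost an equality. We then place copies of them on the sides of a regular polygon.

Cycles on regular polygons were used by Goujaud, Taylor and Dieuleveut [9] for the heavy-ball method on smooth strongly convex functions, and we borrow that geometry. Our construction must also respect a prescribed profile and reach the cycle from $x^{-1}=x^0$.

### 5.1 An Extremal Pair on an Interval

**Lemma 3** *Let $m$ be a profile, $\kappa\ge0$ and $c>\Gamma_1$. There are $\delta>0$ and $\psi_1,\psi_2\in C^2[0,1]$, both vanishing at $0$ and $1$, such that*

- *(i) $\tau\psi_1''(t)+(1-\tau)\psi_2''(t)\ge m(\tau)+\delta$ for all $t,\tau\in[0,1]$;*
- *(ii) $\psi_1''(1)\ge\max m+\delta$ and $\psi_2''(0)\ge\max m+\delta$;*
- *(iii) $\psi_1(s)\ge(\psi_2'(0)+c)(s-1)-\kappa$ for all $s\in[0,1]$.*

*Proof* It suffices to choose the continuous functions $a=\psi_1''$ and $b=\psi_2''$. Put $w_s(t)=\min\{t,\,s(1-t)/(1-s)\}$. The boundary conditions give

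$$
\psi_1(s)=-(1-s)\int_0^1w_s(t)a(t)\,dt,\qquad\psi_2'(0)=-\int_0^1(1-t)b(t)\,dt .
$$

Thus (iii) is equivalent to

$$
J(s):=\int_0^1\big[w_s(t)a(t)+(1-t)b(t)\big]dt-\frac\kappa{1-s}\le c\qquad(0\le s<1).
$$

Let $\delta=(c-\Gamma_1)/4$. Bernstein approximation preserves concavity, so there is a polynomial $p$, concave on $[0,1]$, with $m+\delta\le p\le m+2\delta$. Define

$$
A(t)=p(t)+(1-t)p'(t),\qquad B(t)=p(t)-tp'(t).
$$

Then

$$
\tau A(t)+(1-\tau)B(t)=p(t)+(\tau-t)p'(t)\ge p(\tau),\quad\text{with equality for }\tau=t .\tag{10}
$$

In particular $A>0$. Let $s^*$ be the smallest $s\in[0,1]$ with $(1-s)^2A(s)\le2\kappa$, and set

$$
a(t)=A(\min\{t,s^*\}),\qquad b(t)=B(\min\{t,s^*\}).
$$

Property (i) follows from (10).

If $\kappa=0$, then $s^*=1$. Since $w_s(t)\le t$, we get $J(s)\le\int_0^1p\le\Gamma_1+2\delta$.

If $\kappa>0$, then $s^*<1$ and

$$
J'(s)=\frac1{(1-s)^2}\Big[\int_s^1(1-t)a(t)\,dt-\kappa\Big].
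$$

The bracket decreases with $s$. At $s^*$ it equals $\frac12(1-s^*)^2A(s^*)-\kappa$, which is zero if $s^*>0$ and nonpositive if $s^*=0$. So $s^*$ maximizes $J$, and (10) gives

$$
J(s^*)=\int_0^{s^*}p+\frac{1-s^*}2\,p(s^*)-\frac\kappa{1-s^*}\le\Gamma_1+2\delta .
$$

To obtain (ii), add to $a$ and $b$ nonnegative continuous bumps at $1$ and $0$ respectively, each of integral at most $\delta$. This preserves (i) and increases $J$ by at most $2\delta$, so $J\le c$. □

### 5.2 Cycles Above the Threshold

**Theorem 4** *Fix a profile $m$, a tolerance $\kappa\ge0$ and one of the criteria (C1), (C2). Let $\gamma\ge0$ satisfy $\gamma>\Gamma$. Then there are convex functions $f_1,f_2:\mathbb R^2\to\mathbb R$, a regular polygon with periodically indexed vertices $v_k$, and an open disc $V$ such that:*

- *(a) A1 holds and $f=f_1-f_2$ is coercive;*
- *(b) $f_2$ is differentiable on $V$ and at every vertex, and no vertex is critical;*
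- *(c) for every $x^0\in V$, the sequence $x^k=v_k$ $(k\ge1)$ is a run of Algorithm 1 with $\gamma_k\equiv\gamma$.*

*If $\kappa=0$, this is the only run from $x^0$ with $\gamma_k\equiv\gamma$.*

*Proof* Steps 1–5 treat (C1), which includes the exact case. Step 6 treats (C2).

**Step 1: the data.** Choose $K\ge5$ and $c$ such that $\Gamma_1<c<\gamma\cos\theta$, where $\theta=2\pi/K$. Take $\delta,\psi_1,\psi_2$ from Lemma 3 and put $q=\psi_2'(0)+\gamma\cos\theta$. By Lemma 3(i) and (iii),

$$
\begin{cases}
0<\psi_1'(1)<q&\text{if }\kappa=0,\\[2pt]
\psi_1(s)-q(s-1)>-\kappa\ \text{ for all }s\in[0,1]&\text{if }\kappa>0 .
\end{cases}\tag{11}
$$

Set $\beta=q/4$ if $\kappa=0$, and $\beta=1$ otherwise.

Let $P$ be a regular $K$-gon with unit sides, centered at the origin, with vertices $v_k$ in counterclockwise order. Let $e_k=v_k-v_{k-1}$, and define the normal $\nu_k$ by $\langle\nu_k,v_{k-1}\rangle=\langle\nu_k,v_k\rangle=1$. Then

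$$
\langle e_0,e_1\rangle=\cos\theta,\qquad\langle e_0,v_0\rangle=\tfrac12,\qquad\langle\nu_1,e_2\rangle<0<\langle\nu_2,e_1\rangle .\tag{12}
$$

The gauge of $P$ is $G=\max_k\langle\nu_k,\cdot\rangle$. Let $S_k$ be the sector of points $x=r(v_{k-1}+te_k)$ with $r\ge0$ and $t\in[0,1]$. On $S_k$ we have $r=G(x)=\langle\nu_k,x\rangle$. For a parameter $M>0$, define on each sector

$$
h_1(x)=r^2\big(M+\beta+\psi_1(t)\big),\qquad h_2(x)=r^2\big(M+\psi_2(t)\big).
$$

These functions are continuous, positively homogeneous of degree two, and invariant under rotation by $\theta$. Moreover $h_i=MG^2+p_i$, where $p_i$ does not depend on $M$.

**Step 2: convexity.** Inside $S_k$ we have $\nabla^2h_i=2M\nu_k\nu_k^\top+\nabla^2p_i$. The matrix $\nabla^2p_i$ is bounded and satisfies $\langle\nabla^2p_i\,e_k,e_k\rangle=\psi_i''(t)$.

In the orthonormal basis $e_k,\ \nu_k/\|\nu_k\|$, the matrix $\nabla^2h_i-(\psi_i''(t)-\delta/2)I$ therefore has diagonal entries $\delta/2$ and $2M\|\nu_k\|^2+\mathcal O(1)$, and bounded off-diagonal entries. Hence, for large $M$,

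$$
\nabla^2h_i(x)\succeq\big(\psi_i''(t)-\delta/2\big)I\succeq(\delta/2)I\quad\text{inside every sector}.\tag{13}
$$

By continuity, the jump of $\nabla p_i$ across the ray through $v_k$ is orthogonal to $v_k$. So is the vector $\nu_{k+1}-\nu_k$, which points toward $S_{k+1}$. The jump of $\nabla h_i$ from $S_k$ to $S_{k+1}$ at $rv_k$ is thus $r(2M+\mathcal O(1))(\nu_{k+1}-\nu_k)$.

For large $M$, the derivative of $h_i$ along any line avoiding the origin therefore jumps only upward. With (13) and continuity, this shows that $h_1$ and $h_2$ are strongly convex.

**Step 3: one step along a side.** Let $F=h_1+i_P$. The directional derivative $F'(v_1;\cdot)$ is linear on the cone spanned by $-e_1,-v_1$ and on the cone spanned by $-v_1,e_2$, and it is $+\infty$ elsewhere. Hence

$$
\partial F(v_1)=\big\{y:\ \langle y,e_1\rangle\ge\psi_1'(1),\ \ \langle y,v_1\rangle\ge2(M+\beta),\ \ \langle y,e_2\rangle\le\psi_1'(0)\big\}.\tag{14}
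$$

Let $\bar g$ be the gradient at $v_0$ of the restriction of $h_2$ to $S_1$. It satisfies $\langle\bar g,v_0\rangle=2M$ and $\langle\bar g,e_1\rangle=\psi_2'(0)$. Put $\bar y=\bar g+\gamma e_0$. Then $\bar y-2M\nu_1$ does not depend on $M$, and (12) gives

$$
\langle\bar y,e_1\rangle=q,\qquad\langle\bar y,v_1\rangle=2M+q+\gamma/2 .
$$

We claim that, for large $M$,

$$
\bar y\in\operatorname{int}\partial_\kappa F(v_1).\tag{15}
$$

Suppose $\kappa=0$. The first two inequalities in (14) are strict at $\bar y$, by (11) and the choice of $\beta$. The third is strict for large $M$, because $\langle\nu_1,e_2\rangle<0$.

Suppose $\kappa>0$. For $x\in P$ write

$$
h_1(x)-h_1(v_1)-\langle\bar y,x-v_1\rangle=M\Big[(G(x)-1)^2+2\big(G(x)-\langle\nu_1,x\rangle\big)\Big]+\omega(x),
$$

where $\omega$ is continuous and independent of $M$. The bracket is nonnegative and vanishes exactly on the side $[v_0,v_1]$. On that side, (11) gives

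$$
\omega(v_0+se_1)=\psi_1(s)-q(s-1)>-\kappa .
$$

By compactness, the minimum over $P$ of the whole expression exceeds $-\kappa$ for large $M$. Since $P$ is bounded, this remains true when $\bar y$ is slightly perturbed. This proves (15). We now fix $M$.

**Step 4: a small rotation.** Let $R_\alpha$ be the counterclockwise rotation by $\alpha\in(0,\theta)$, and put $h(x)=h_2(R_\alpha x)$. The function $h$ is $C^2$ near every positive multiple of a vertex, and $\nabla h(v_0)\to\bar g$ as $\alpha\downarrow0$. For small $\alpha$, (15) and rotational symmetry give, for all $k$,

$$
\nabla h(v_k)+\gamma e_k\in\operatorname{int}\partial_\kappa F(v_{k+1}),\qquad\langle\nabla h(v_k),v_k\rangle<2(M+\beta).\tag{16}
$$

We check that $(h_1,h)$ satisfies A1 for small $\alpha$. Let $x$ and $R_\alpha x$ be interior points of sectors.

* Suppose they lie in the same sector. There $\nabla^2h_2$ is homogeneous of degree zero and extends continuously to the closed sector minus the origin. So $\nabla^2h(x)\succeq\nabla^2h_2(x)-(\delta/2)I$ for small $\alpha$, uniformly in $x$. By (13) and Lemma 3(i),
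$$\tau\nabla^2h_1(x)+(1-\tau)\nabla^2h(x)\succeq m(\tau)I\qquad(0\le\tau\le1).$$

* Suppose they lie in different sectors. For small $\alpha$, the $t$-coordinate of $x$ is uniformly close to $1$, and that of $R_\alpha x$ is uniformly close to $0$. By (13) and Lemma 3(ii), both Hessians dominate $(\max m)I$, so the same inequality holds.

The convex function $\tau h_1+(1-\tau)h$ thus has Hessian at least $m(\tau)I$ off finitely many rays. Restricting to lines that avoid the origin and using continuity, we see that it is $m(\tau)$-convex. We now fix $\alpha$.

**Step 5: the start and coercivity.** By (16), we can choose $\hat x=(1+\zeta)v_0$, with $\zeta>0$ arbitrarily small, such that

$$
\nabla h(v_1)+\gamma(v_1-x)\in\partial_\kappa F(v_2)\quad\text{for all $x$ near $\hat x$}.\tag{17}
$$

For small $\varepsilon>0$, the vector $w=\nu_1+\varepsilon\nu_2$ satisfies

$$
\langle w,\hat x\rangle>1+\varepsilon=\max_{P}\langle w,\cdot\rangle .
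$$

Choose $\ell$ strictly between these two numbers. Let $V$ be an open disc about $\hat x$ on whose closure $h$ is $C^1$, $\langle w,\cdot\rangle>\ell$, and (17) holds. For positive constants $\Lambda_1,\Lambda_2$ define

$$
f_1=h_1+\Lambda_1\operatorname{dist}(\cdot,P)+\operatorname{dist}(\cdot,P)^3,\qquad f_2=h+\Lambda_2\max\{\langle w,\cdot\rangle-\ell,\,0\}.
$$

The added terms are convex, so A1 holds. The cubic term makes $f$ coercive. This proves (a).

Near $P$ we have $f_2=h$, and on $V$ we have $\nabla f_2=\nabla h+\Lambda_2w$. Since $f_1=F$ on $P$, we have $\partial f_1(v_k)\subset\partial F(v_k)$. By (14) and symmetry, every $y\in\partial f_1(v_k)$ satisfies $\langle y,v_k\rangle\ge2(M+\beta)$. By (16), $\nabla f_2(v_k)$ does not. This proves (b).

By (12), $\langle w,e_1\rangle>0$, $\langle w,v_1\rangle>0$ and $\langle w,e_2\rangle<0$. In view of (14), we can fix $\Lambda_2$ so large that $\nabla f_2(x^0)\in\partial F(v_1)$ for all $x^0\in V$. For the sequence $x^0,v_1,v_2,\dots$, the vectors $y^k=\nabla f_2(x^k)+\gamma d^k$ then satisfy

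$$
y^0\in\partial F(v_1),\qquad y^k\in\partial_\kappa F(v_{k+1})\quad(k\ge1),\tag{18}
$$

where we used (17) for $k=1$ and (16) for $k\ge2$.

These vectors are bounded uniformly in $k$ and $x^0$. Fix $\Lambda_1$ larger than this bound plus a bound on the subgradients of $h_1$ on $P$. If $\bar x$ is the projection of $x$ onto $P$, then

$$
f_1(x)-\langle y^k,x\rangle\ge F(\bar x)-\langle y^k,\bar x\rangle .
$$

Hence (18) also holds with $f_1$ in place of $F$. As $\|d^{k+1}\|=1$ for $k\ge1$, criterion (C1) holds at every iteration, which proves (c).

If $\kappa=0$, the run is unique because $f_1$ is strongly convex and $f_2$ is differentiable at each iterate.

**Step 6: criterion (C2) with $\kappa>0$.** Choose $\kappa'\in(0,\kappa)$ with $\gamma+\kappa'>\int_0^1m$. Apply the exact construction with inertial parameter $\gamma+\kappa'$, taking $V$ so close to $v_0$ that $\kappa'\|v_1-x^0\|\le\kappa$ on $V$. The resulting sequence satisfies

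$$
\operatorname{dist}\big(g^k+\gamma d^k,\partial f_1(x^{k+1})\big)\le\kappa'\|d^k\|\le\kappa\|d^{k+1}\|\qquad(k\ge0).
$$

It is therefore a run under (C2) with parameter $\gamma$. □

Theorems 1 and 4 give the following characterization.

**Corollary 1** *Fix a profile $m$, a tolerance $\kappa\ge0$, one of the two criteria, and $\gamma>0$. The following are equivalent:*

1. *For every problem (1) satisfying A1 and every run with compact initial level set, all cluster points are critical.*
2. $\gamma\le\Gamma$.

In particular, by Section 3.1, the bounds of [7] and [17] cannot be raised when only their respective moduli are known. Their endpoints, when positive, are admissible for compact level sets.

*Remark 2* One extra variable makes $m$ the exact profile of the counterexample. Let $\{(a_j,b_j)\}$ be dense in the set of pairs $(a,b)$ with $ta+(1-t)b\ge m(t)$ for all $t$. Then $m(t)=\inf_j\{ta_j+(1-t)b_j\}$. Choose disjoint open intervals $I_j\subset[1,2]$ with $\sum_j(a_j+b_j)|I_j|<\infty$. Define $\xi_1,\xi_2$ on $\mathbb R$ by $\xi_i(0)=\xi_i'(0)=0$ and, almost everywhere,

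$$
(\xi_1'',\xi_2'')=(a_j,b_j)\ \text{ on }I_j,\qquad(\xi_1'',\xi_2'')=(\max m+2,\ \max m+1)\ \text{ elsewhere}.
$$

The functions $f_i(x)+\xi_i(x_3)$ on $\mathbb R^3$ have exact profile $m$ and a coercive difference. The cycle persists in the plane $x_3=0$.

### 5.3 Optimality of the Rate Constant

**Proposition 1** *Fix $m$, $\kappa$ and a criterion, and let $0\le\gamma<\Gamma<c$. There is a constant $C$ with the following property. For every $N\ge1$, some problem on $\mathbb R$ satisfying A1, with $\operatorname{Dom}f_1$ compact, has a run with $\gamma_k\equiv\gamma$ such that*

$$
|d^1|=\dots=|d^N|=1\qquad\text{and}\qquad\Delta\le(c-\gamma)N+C .
$$

*Consequently, the factor $1/(\Gamma-\gamma)$ in Theorem 2(i) cannot be replaced by a smaller constant, even in a bound for $\min_{1\le k\le N}\|d^k\|^2$.*

*Proof* Consider (C1) and take $\psi_1,\psi_2$ from Lemma 3, extended with period one. Let $\ell_1:[0,N]\to\mathbb R$ and $\ell_2:\mathbb R\to\mathbb R$ be continuous, vanish at $0$, and be affine on each interval $[k,k+1]$, with respective slopes

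$$
Mk-c+\gamma\min\{k,1\}\qquad\text{and}\qquad Mk .
$$

Set $f_2=\ell_2+\psi_2$ on $\mathbb R$. Set $f_1=\ell_1+\psi_1$ on $[0,N]$ and $f_1=+\infty$ elsewhere. For large $M$, independent of $N$, the derivatives jump upward at the integers. Then A1 follows from Lemma 3(i).

Take $x^k=k$ for $0\le k\le N$. For $k<N$ choose $g^k=Mk+\psi_2'(0)\in\partial f_2(k)$, so that $y^k=g^k+\gamma\min\{k,1\}$. For large $M$, the function $x\mapsto f_1(x)-y^kx$ decreases on $[0,k]$ and increases on $[k+1,N]$. For $s\in[0,1]$, Lemma 3(iii) gives

$$
f_1(k+s)-f_1(k+1)-y^k(s-1)=\psi_1(s)-(\psi_2'(0)+c)(s-1)\ge-\kappa .
$$

Thus (C1) holds for $k<N$, and the run can be continued by exact steps. Finally, $f(0)=0$ and

$$
f\ge-(c-\gamma)N-\gamma-\max|\psi_1-\psi_2| ,
$$

which gives the bound on $\Delta$.

For (C2), use the exact construction with $\gamma+\kappa$ and $c+\kappa$ in place of $\gamma$ and $c$. The residual for the parameter $\gamma$ is then at most $\kappa|d^k|\le\kappa|d^{k+1}|$ for $k<N$.

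The last assertion follows by letting $N\to\infty$ and then $c\downarrow\Gamma$. □

## 6 Concluding Remarks

For DC programs with a given convexity profile and compact initial level set, formula (5) determines exactly which positive inertial parameters guarantee critical cluster points, under either error criterion. The ranges of [7, 17] correspond to affine profiles. With exact subproblem solutions, every non-affine profile gives a strictly larger threshold than its chord, and strong convexity of $f_1+f_2$ is enough to admit positive inertia.

At the endpoint $\gamma=\Gamma$, we have not determined whether the rate in Theorem 2(ii) is optimal, and Theorem 3 does not apply. Our results are worst-case guarantees. The practical effect of the larger parameters has not been tested here.
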